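# A Direct Proof of Convergence and Sparsity for Regularized FOCUSS with Real Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Rao and Kreutz-Delgado that the regularized FOCUSS algorithm converges and that its stable fixed points are sparse. For real data, any exponent $p\le 1$, any fixed regularization parameter $\lambda\ge 0$ and any starting point, the whole sequence of iterates is shown to converge to a fixed point. Every attracting fixed point is shown to select linearly independent columns. The noisy and noiseless algorithms are handled together, using only the normal equations of one iteration. The single outside result is Łojasiewicz's inequality for analytic functions, which is needed only when $p<1$.

## 1 Introduction

The purpose of this paper is to simplify the convergence theory of the regularized FOCUSS algorithm. Theorem 1 of [1] states that, for $\lambda=0$ and for $\lambda>\|b\|^2/n$, the algorithm converges and its stable fixed points are sparse. Its proof refers the case $\lambda=0$ to the noiseless theory of [2, 3]. The other case rests on a lemma for which [4] supplies the case $p=0$, the extension to other exponents being left to the reader.

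The simplest earlier argument known to us is that of [5], where the regularized cost is shown to be a descent function. We keep that idea. Descent alone does not make a sequence converge, however, and for $p\le0$ the cost is not even bounded below. The noiseless algorithm is studied further in [6], and limitations of the analysis in [3] are noted in [7, 8].

In Section 2 the iteration is reduced to one identity, valid for all $\lambda\ge0$. In Section 3.1 this identity yields descent, boundedness and sparsity in a few lines each. No separate noiseless theory, threshold on $\lambda$, case distinction on the sign of $p$, or assumption on the matrix is required. Section 3.2 then proves that the iterates themselves converge. This part is additional to what a descent argument provides, and we know of no earlier proof of it for all $p\le1$ and $\lambda\ge0$. The hypotheses are discussed in Section 4.

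## 2 The Regularized FOCUSS Algorithm

Let $A$ be a real $m\times n$ matrix, $b\in\mathbb R^m$, $p\le1$ and $\lambda\ge0$. The algorithm is $x_{k+1}=T(x_k)$, where

$$T(x)=W^2A^T(AW^2A^T+\lambda I)^{+}b,\qquad W=\mathrm{diag}(|x[i]|^{1-\frac p2}). \tag{1}$$

Equivalently, $T(x)=Wq$, where $q$ is the minimizer of least norm of $\|AWq-b\|^2+\lambda\|q\|^2$.

A vector is *sparse* if the columns of $A$ indexed by its support are linearly independent. It then has at most $m$ nonzero entries. A fixed point is *stable* if it is attracting, i.e. if the iterates converge to it from all sufficiently close starting points. Stability in the sense of Lyapunov is treated in Section 4.

To cover all $\lambda$ at once, define an affine space $L$ and a convex quadratic $Q$ by

$$L=\mathbb R^n,\quad Q(u)=\frac{\|Au-b\|^2}{2\lambda}\quad(\lambda>0),\qquad\qquad L=\{u:Au=b\},\quad Q=0\quad(\lambda=0).$$

For an index set $S$, let $L_S$ consist of the points of $L$ that vanish outside $S$, and let $V_S=L_S-L_S$ be its space of directions. Suppose $x\in L$ has support $S$. The substitution $u=Wq$ shows that $T(x)$ is the minimizer over $L_S$ of

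$$M_x(u)=Q(u)+\frac12\sum_{i\in S}|x[i]|^{p-2}u[i]^2 .$$

Thus $y=T(x)$ is the unique point of $L_S$ satisfying the normal equations

$$\nabla Q(y)^Th+\sum_{i\in S}|x[i]|^{p-2}\,y[i]\,h[i]=0\qquad\text{for all }h\in V_S. \tag{2}$$

The associated cost is

$$J_S(u)=Q(u)+\sum_{i\in S}\phi(|u[i]|),$$

where $\phi(t)=t^p/p$ for $p\neq0$ and $\phi(t)=\ln t$ for $p=0$. We write $J$ when $S$ contains all the indices.

By (1), a zero entry remains zero. On vectors that vanish outside $S$, the map $T$ is unchanged if we delete the other columns of $A$ and, when $\lambda=0$, replace $b$ by its orthogonal projection onto the span of the remaining columns. We call this *restricting to $S$*. After the restriction, $T$ sends every vector without zero entries into $L$.

## 3 Convergence Results

The theorem is preceded by five lemmas. The letters $c$ and $C$ denote positive constants that do not depend on $k$ and may change from line to line.

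### 3.1 Descent, Boundedness and Sparsity

The first lemma is the descent property of [3, 5] with its quadratic remainder retained. The second uses a compactness argument familiar from the theory of scaled projections [9]. The third uses concavity along the null space, the usual explanation of sparsity [3].

**Lemma 1** *If $x\in L$ and $y=T(x)$ both have support $S$, then*

$$J_S(x)-J_S(y)\ \ge\ \frac12\sum_{i\in S}|x[i]|^{p-2}(y[i]-x[i])^2 .$$

Proof: The function $s\mapsto\phi(\sqrt s)$ is concave with derivative $\frac12s^{p/2-1}$, so $J_S(x)-J_S(y)\ge M_x(x)-M_x(y)$. Expand the quadratic $M_x$ about $y$. The linear term vanishes by (2), and the second order term contributed by $Q$ is nonnegative. ∎

**Lemma 2** *The map $T$ is bounded on $L$.*

Proof: Otherwise there are $x_j\in L$ such that $y_j=T(x_j)$ satisfies $\|y_j\|\to\infty$ and $y_j/\|y_j\|\to h\ne0$. Comparison with $q=0$ gives $\|Ay_j-b\|\le\|b\|$. Hence $Ah=0$, and so $\nabla Q(y_j)^Th=0$. For large $j$ we have $y_j[i]h[i]>0$ whenever $h[i]\ne0$. Then $h$ is admissible in (2) and makes its left side positive, a contradiction. ∎

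**Lemma 3** *Every stable fixed point is sparse.*

Proof: Let $x_*$ be a fixed point that is not sparse, and restrict to its support. Then $x_*\in L$, and $Ah=0$ for some $h\neq0$. Along the line $x_*+th$ the function $Q$ is constant, so $J$ is concave near $t=0$. Hence there are points $x_0\ne x_*$ on this line, arbitrarily close to $x_*$, with $J(x_0)\le J(x_*)$. If the iterates from $x_0$ converged to $x_*$, no entry would ever vanish and some step would be nonzero. Lemma 1 would then give $J(x_*)<J(x_0)$. So $x_*$ is not stable. ∎

### 3.2 Convergence of the Iterates

In this subsection the iterates $x_k$ are assumed to lie in $L$ and to have no zero entries. They are bounded by Lemma 2. Both proofs below end with the following observation.

> (∗) Let $H_k\in[0,\infty]$ with $\liminf H_k=0$. Suppose there is $\eta>0$ such that, for all large $k$, $H_k<\eta$ implies $H_{k+1}\le H_k$. Then $H_k\to0$.

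For $p=1$ we measure the distance to a limit point by a relative entropy. This device is classical for alternating minimization [10], and a related potential is applied to a damped iteration in [7].

**Lemma 4** *If $p=1$, the sequence $x_k$ converges.*

Proof: Let $x_*$ be a limit point, with support $S$. Since $J=Q+\|\cdot\|_1$ is continuous, Lemma 1 gives $J(x_k)\downarrow J(x_*)$ and

$$\|x_{k+1}-x_k\|^2\le C\,\big(J(x_k)-J(x_{k+1})\big)\to0. \tag{3}$$

Put $\psi(t)=t-1-\ln t\geq 0$ for $t>0$ and $\psi(t)=\infty$ for $t\le0$. The function

$$K(x)=\sum_{i\notin S}|x[i]|+\sum_{i\in S}|x_*[i]|\,\psi\!\left(\frac{x[i]}{x_*[i]}\right)$$

tends to zero exactly when $x\to x_*$.

Suppose $k$ is large and $K(x_k)$ is small. For $i\in S$, the entry $x_k[i]$ is close to $x_*[i]$ and has the same sign, and by (3) the ratio $\rho_i=x_{k+1}[i]/x_k[i]$ is close to 1. Taking $h=x_*-x_{k+1}$ in (2), we obtain

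$$\begin{aligned}\sum_{i\in S}|x_*[i]|\rho_i&=\sum_i\frac{x_{k+1}[i]^2}{|x_k[i]|}+\nabla Q(x_{k+1})^T(x_{k+1}-x_*)\\ &\ge 2\|x_{k+1}\|_1-\|x_k\|_1+Q(x_{k+1})-Q(x_*)\\ &\ge\|x_{k+1}\|_1-\|x_k\|_1+\|x_*\|_1 .\end{aligned}$$

The first inequality uses $t^2/s\ge2|t|-s$ and the convexity of $Q$. The second uses $J(x_{k+1})\ge J(x_*)$. Consequently

$$\begin{aligned}K(x_{k+1})-K(x_k)&=\|x_{k+1}\|_1-\|x_k\|_1-\sum_{i\in S}|x_*[i]|\ln\rho_i\\ &\le\sum_{i\in S}|x_*[i]|\,\psi(\rho_i)\ \le\ C\,\big(J(x_k)-J(x_{k+1})\big),\end{aligned}$$

where the last step follows from $\psi(\rho)\le(\rho-1)^2/\rho$ and (3). With this constant $C$, (∗) applies to $H_k=K(x_k)+C(J(x_k)-J(x_*))$. Hence $x_k\to x_*$. ∎

For $p<1$ we use the following classical fact.

**Łojasiewicz's inequality** [11] (see also [12]). *If $f$ is real analytic near a point $a$ of a Euclidean space, there are $\theta\in[\frac12,1)$ and $C>0$ such that, for all $v$ near $a$,*

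$$|f(v)-f(a)|^\theta\le C\|\nabla f(v)\|. \tag{4}$$

It does not apply to $J$, which is singular wherever an entry vanishes. We therefore show first that the vanishing entries decay fast enough to be treated as an error term. Their order of decay, $2-p$, is familiar from the local analysis in [2]. The telescoping in the last step is standard [12], and a geometrically decaying perturbation is absorbed in a similar way in [13].

**Lemma 5** *If $p<1$, the sequence $x_k$ converges.*

Proof: Choose a limit point $x_*$ whose support $S$ is as small as possible. Let $z_k$ be the norm of the part of $x_k$ outside $S$, and let $v_k$ be the orthogonal projection of $x_k$ onto $L_S$. On the space $L-x_*$, the linear map that keeps only the entries outside $S$ has kernel $V_S$. It is bounded below on the orthogonal complement of this kernel, so

$$\|x_k-v_k\|\le Cz_k. \tag{5}$$

*Step 1: the entries outside $S$ decay geometrically.* There is $\delta>0$ such that, for large $k$, $z_k<\delta$ implies $|x_k[i]|\ge\delta$ for all $i\in S$. Otherwise some limit point would have support strictly inside $S$.

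For large $k$ with $z_k<\delta$, take $h=x_{k+1}-v_{k+1}$ in (2). The term involving $Q$ and the terms with $i\in S$ are $O(\|h\|)$, which is $O(z_{k+1})$ by (5). Outside $S$, $h$ agrees with $x_{k+1}$. Hence

$$z_{k+1}^2\ \le\ z_k^{2-p}\sum_{i\notin S}|x_k[i]|^{p-2}x_{k+1}[i]^2\ \le\ Cz_k^{2-p}z_{k+1},$$

so $z_{k+1}\le Cz_k^{2-p}$. Since $2-p>1$ and $\liminf z_k=0$, induction gives $z_{k+1}\le z_k/2$ for all large $k$. From now on $k$ is large, so the entries of $x_k$ and $v_k$ in $S$ have modulus at least $\delta/2$.

*Step 2: the projections follow the algorithm up to $O(z_k)$.* Let $f$ be $J_S$ restricted to $L_S$, and take all gradients within $L_S$. The quadratic $M_{v_k}$ has minimizer $T(v_k)$, and its Hessian lies between $cI$ and $CI$. Its gradient at $v_k$ is $\nabla f(v_k)$. Its gradient at $v_{k+1}$ is $O(z_k)$: for a unit vector $h\in V_S$, only the weights in $S$ enter (2), so by (5) replacing $(x_k,x_{k+1})$ with $(v_k,v_{k+1})$ changes the left side by $O(z_k)$. With $d_k=\|T(v_k)-v_k\|$, it follows that

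$$\|\nabla f(v_k)\|\le Cd_k,\qquad \|v_{k+1}-T(v_k)\|\le Cz_k. \tag{6}$$

In particular $T(v_k)$ has support $S$, and $f(T(v_k))=f(v_{k+1})+O(z_k)$. Lemma 1 now gives $f(v_k)-f(v_{k+1})\ge cd_k^2-Cz_k$. Set

$$E_k=f(v_k)-f(x_*)+Bz_k,\qquad s_k=d_k+\sqrt{z_k}.$$

Since $z_k-z_{k+1}\ge z_k/2$, for a sufficiently large constant $B$ we have

$$E_k-E_{k+1}\ge cs_k^2,\qquad\|v_{k+1}-v_k\|\le Cs_k. \tag{7}$$

Along a subsequence $x_k\to x_*$, and therefore $E_k\downarrow0$.

*Step 3: there is only one limit point.* The function $f$ is analytic near $x_*$ in $L_S$. When $v_k$ is near $x_*$, (4), (6) and $\theta\ge\frac12$ give

$$E_k^\theta\le|f(v_k)-f(x_*)|^\theta+(Bz_k)^\theta\le Cs_k .$$

If $E_k>0$, the concavity of $t^{1-\theta}$ and (7) yield

$$E_k^{1-\theta}-E_{k+1}^{1-\theta}\ \ge\ (1-\theta)\frac{E_k-E_{k+1}}{E_k^\theta}\ \ge\ c\,\|v_{k+1}-v_k\| .$$

If $E_k=0$, both outer expressions vanish by (7). With this constant $c$, (∗) applies to $H_k=c\|v_k-x_*\|+E_k^{1-\theta}$. Thus $v_k\to x_*$, and $x_k\to x_*$ by (5). ∎

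**Theorem 1** *Let $A$ and $b$ be real, $p\le1$ and $\lambda\ge0$. From every $x_0\in\mathbb R^n$, the iterates of (1) converge to a fixed point. Every stable fixed point is sparse.*

Proof: The supports of the iterates are nested, so they are eventually constant. Restrict to the final support and discard finitely many iterates. The remaining ones lie in $L$ and have no zero entries. By Lemma 4 or Lemma 5, they converge to some $x_*\in L$.

Let $S$ be the support of $x_*$. For $h\in V_S$, equation (2) for the pair $(x_k,x_{k+1})$ involves only the weights in $S$, so we may let $k\to\infty$. The result is (2) for the pair $(x_*,x_*)$, which says that $T(x_*)=x_*$. The last assertion is Lemma 3. ∎

Inequality (4) serves only to exclude a continuum of limit points. Without it, (7) already shows that the steps and $d_k$ tend to zero, so that every limit point in Lemma 5 is a fixed point.

## 4 Considerations on the Hypotheses

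### 4.1 The Regularization Parameter

Theorem 1 contains the range treated in [1], namely $\lambda=0$ or $\lambda>\|b\|^2/n$. That range is in fact no easier than the general one. Given any $\lambda>0$, one can append zero columns to $A$ until $\lambda>\|b\|^2/n$, and this does not alter the original entries of the iterates.

### 4.2 The Notion of Stability

For $p<1$, a fixed point $x_*$ is sparse even if it is only Lyapunov stable, i.e. if iterates that start close enough remain in any prescribed neighborhood. Suppose it is not sparse. The concavity in the proof of Lemma 3 is now strict, so there are starting points arbitrarily near $x_*$ with $J(x_0)<J(x_*)$. Their iterates remain near $x_*$ and converge to a fixed point $y$ with $J(y)<J(x_*)$. By (2), the gradient of $J$ within $L$ vanishes at $y$, which contradicts (4).

For $p=1$, stability must mean attraction. Take $A=[1\ \ 1]$, $b=1$ and $0\le\lambda<1$. On positive vectors $T(x)=x/(\|x\|_1+\lambda)$. Every positive $x$ with $\|x\|_1=1-\lambda$ is therefore a Lyapunov stable fixed point that is not sparse.

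### 4.3 Real Data

The algorithm can be run on complex data, but the sparsity assertion then fails. Let $\lambda=0$ and $0<p\le1$, and let $A$ have rows $(1,-1,0)$ and $(0,1,-1)$. Put $\omega=e^{2\pi\sqrt{-1}/3}$, $x_*=(1,\omega,\omega^2)^T$ and $b=Ax_*$. The solutions of $Ax=b$ are $x_*-t(1,1,1)^T$ with $t\in\mathbb C$.

One iteration replaces $t$ by the mean of the three numbers $\omega^j$ with weights $|\omega^j-t|^{p-2}$. This mean is $(1-\frac p2)t+O(|t|^2)$. Hence $x_*$ is attracting, although it has three nonzero entries and $m=2$.
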